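# Learning Curves of the Fisher Kernel in Singular Models

Claude

*Autonomous unpublished manuscript*

This letter derives the learning curve of the Fisher kernel classifier without assuming that the underlying model is identifiable or has nonsingular Fisher information. For every analytic model that contains the mixtures of the two class distributions, the regular form of the curve survives at all but finitely many class priors. For gaussian mixtures with $k$ components in $D$ dimensions, we also obtain bounds that are uniform in the true distribution, with no separation condition. The error caused by learning the features from $N$ inputs is $O(N^{-1})$ when $D=1$ and $O(N^{-1/2})$ in general. No larger exponent holds for all $k$ and $D$, for any feature extractor of the same size that does not use labels. Finally, we complete the Fisher score to at most $2^Dk$ features, which restores the uniform rate $N^{-1}$, and show that the factor $2^D$ cannot be reduced.

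## 1 Introduction

The Fisher kernel (Jaakkola & Haussler, 1999) turns a model $q_\theta(x)$, $\theta\in\mathbb R^d$, of the inputs into a feature extractor. The parameter is fitted without labels, and a linear classifier is then trained on the Fisher score

$$f_{\hat\theta}(x)=\nabla_\theta\log q_{\hat\theta}(x).\tag{1.1}$$

Tsuda, Akaho, Kawanabe, and Müller (2004, theorem 2) computed the learning curve of this two-step procedure. With $n$ labeled and $m=rn$ unlabeled samples, the expected Kullback-Leibler error in a regular, realizable model is

$$\mathbb E[R]=\frac1{2n}\Big\{d+1+\frac1{1+r}\operatorname{tr}(G^EU^{-1})\Big\}+O(n^{-3/2}).\tag{1.2}$$

Here $U$ is the Fisher information of the marginal model, and $G^E$ is the effective information for $\theta$ in the joint model. They noted that singular models need other methods. This restriction matters, because the Fisher kernel is mostly built from hidden Markov models and gaussian mixtures (Perronnin & Dance, 2007), where $U$ degenerates when components are redundant or overlap.

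Later work has not removed the restriction. Tinati and Tu (2026) extend two-stage M-estimation to parameters identified up to a group action. They obtain a limit law at a fixed true distribution, assuming a smooth quotient with a nondegenerate Hessian. Ge, Tang, Fan, and Jin (2023) give finite-sample bounds under an "informative" condition, which they verify for gaussian mixtures with equal weights and separated centers. Singular learning theory (Watanabe, 2001) treats one-stage estimation. Without separation, the mixing distribution can be estimated from $N$ samples only at the rate $N^{-1/(4k-2)}$ (Heinrich & Kahn, 2018; Wu & Yang, 2020; Doss, Wu, Yang, & Zhou, 2023). An analysis through the parameter error therefore deteriorates as $k$ grows.

We study the space spanned by the features, which is much more stable than the parameter. With $N=n+m$, our main result (theorem 4) is

$$\mathbb E[R]=\frac{\mathbb E[\rho]}{2n}+\frac{\kappa_N}{2N^\beta}+O(n^{-3/2}+N^{-3\beta/2}),$$

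where $\rho$ is the dimension of the fitted feature space, $\kappa_N$ is bounded, and $\beta$ measures the stability of that space. Equation 1.2 is its regular case. Section 2 establishes values of $\beta$, both at a fixed distribution and uniformly. Section 3 analyzes the first step of learning. Section 4 gives the learning curve and the lower bounds.

## 2 Realizability Conditions

Densities are taken with respect to a probability measure $\lambda$. We write $\|\cdot\|_s$ for the norm of $L^s(\lambda)$, always with $s<\infty$, and $\operatorname{dist}$ for the distance in $L^2(\lambda)$. For the true distribution of $x$ and $y\in\{\pm1\}$, let $p$ be the marginal density, and put

$$u(x)=p(x,+1)-p(x,-1),\qquad g^*=u/p,\qquad \Delta(\theta)=\|q_\theta-p\|_2 .$$

As in Tsuda et al. (2004), the posterior probability is modeled by $(1+yg(x))/2$ with $g=w^\top f_\theta+b$. Thus $g$ ranges over

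$$V_\theta=\{t/q_\theta:t\in T_\theta\},\qquad T_\theta=\operatorname{span}\{q_\theta,\partial_1q_\theta,\dots,\partial_dq_\theta\}.\tag{2.1}$$

**2.1 Analytic Models.** We call a family of functions $F_z$, indexed by a compact Euclidean set, *analytic* if, on a neighborhood of that set, $z\mapsto F_z$ is real analytic into every $L^s(\lambda)$ and $F_z(x)$ is smooth in $z$ for each $x$. We assume the following throughout.

- **(A1)** The parameter set $\Theta$ is compact and semianalytic (for example, a polytope). The densities $q_\theta$ are analytic, and $\sup_\theta\|1/q_\theta\|_s<\infty$ for every $s$.
- **(A2)** The true distribution lies in a class $\mathcal P$ over which $(p,u)$ is an analytic family, and each $p$ equals some $q_\theta$.

The class $\mathcal P$ may be a single distribution. Positive constants $c,C$ may depend on the model and on $\mathcal P$, but not on $\theta$, $n$, $m$, or the member of $\mathcal P$. Assumption A1 covers gaussian location mixtures with bounded centers, with $\lambda=\mathcal N(0,I)$. It also covers hidden Markov models for strings of fixed length with emission probabilities bounded below.

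A *linear family* is the set of all combinations $\sum_ic_iF_{i,z}$ of finitely many analytic families, with $z$ and the real coefficients arbitrary. Sums, differences, and products of members of linear families again lie in linear families. Although such a set can span an infinite-dimensional space, finitely many functionals control it.

**Lemma 1.** *For each linear family there is a bounded linear map $\Lambda:L^1(\lambda)\to\mathbb R^J$ such that every member $F$ satisfies $\|F\|_s\le C_s|\Lambda F|$ for all $s$. In particular, $\|F\|_s\le C_s'\|F\|_1$.*

The proof is given in appendix A.

To allow features other than equation 2.1, we call any measurable choice of linear spaces $T_\theta$ inside one linear family a *feature system*, and again set $V_\theta=T_\theta/q_\theta$. For $0<\beta\le1$, the system is *$\beta$-stable* on $\mathcal P$ if

$$\operatorname{dist}(u,T_\theta)\le C\Delta(\theta)^\beta\quad\text{for all }\theta\in\Theta\text{ and all members of }\mathcal P.\tag{2.2}$$

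Stability implies realizability at every true parameter. For $\beta=1$, it is a linear counterpart of the weakly informative condition of Ge et al. (2023).

**2.2 Generic Class Priors.** Fix class densities $p_+$ and $p_-$ that belong to every $L^s(\lambda)$. The class prior $\alpha$ gives $p_\alpha=\alpha p_++(1-\alpha)p_-$ and $u_\alpha=\alpha p_+-(1-\alpha)p_-$.

**Theorem 1.** *For all but finitely many $\alpha\in[0,1]$, the spaces in equation 2.1 satisfy*

$$\operatorname{dist}(u_\alpha,T_\theta)\le C_\alpha\|q_\theta-p_\alpha\|_2\qquad(\theta\in\Theta).$$

*Hence, outside a finite set of priors, the Fisher score is 1-stable whenever the model contains $p_\alpha$.*

The proof adapts the argument that Verdier's (1976) condition for stratifications holds generically (see also Loi, 1998). We use that globally subanalytic sets form an o-minimal structure, with definable choice and analytic cell decomposition (van den Dries & Miller, 1996). We also use the Puiseux theorem with parameters (Pawłucki, 1984): if $\theta(\alpha,t)$ is bounded, analytic, and globally subanalytic on $I\times(0,t_0)$, with $I$ an open interval, then for some $\alpha_0\in I$ and integer $l\ge1$, the map $\theta(\alpha,t^l)$ extends analytically to a neighborhood of $(\alpha_0,0)$.

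**Proof.** Put $v=p_+-p_-$. Since $u_\alpha=2\alpha(1-\alpha)v+(2\alpha-1)p_\alpha$ and $q_\theta\in T_\theta$, it suffices to bound $\operatorname{dist}(v,T_\theta)$. Apply lemma 1 to the combinations of $v$ and the $\partial_iq_\theta$, and set

$$\delta(\theta)=\min_w|\Lambda(v-w^\top\nabla q_\theta)|.$$

Then $\operatorname{dist}(v,T_\theta)\le C\delta(\theta)$. Call $\alpha$ exceptional if, for every $t\in(0,1)$, some $\theta\in\Theta$ satisfies

$$t\,\delta(\theta)>|\Lambda(q_\theta-p_\alpha)|.\tag{2.3}$$

The conclusion holds at every other $\alpha$, because $\Lambda$ is bounded.

The exceptional set is globally subanalytic, so it is finite or contains an interval. In the second case, choose a subanalytic solution $\theta(\alpha,t)$ of inequality 2.3. It is analytic on a smaller rectangle $I\times(0,t_0)$. By the Puiseux theorem,

$$e(\alpha,t)=\Lambda(q_{\theta(\alpha,t^l)}-p_\alpha)$$

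is analytic near some $(\alpha_0,0)$. Its derivative $\partial_\alpha e$ has the form $\Lambda(w^\top\nabla q_\theta-v)$. Hence, for $t>0$,

$$|\partial_\alpha e|\ge\delta(\theta)>|e|/t^l .$$

In particular $e\not\equiv0$, so $e=t^ae_0$ with $e_0$ analytic and $e_0(\cdot,0)\not\equiv0$. At a point where $e_0(\alpha,0)\neq0$, the ratio $|\partial_\alpha e|/|e|$ stays bounded as $t\to0$. This is a contradiction. ∎

**Remark.** Exceptional priors do occur. Let $\lambda$ be uniform on three points, and let $h_1,h_2$ be orthonormal with mean zero. Take the model consisting of the two segments $1+th_i$, $|t|\le1/4$, parameterized by disjoint intervals, and let $p_\pm=1\pm h_1/4$. At $\alpha=1/2$, the second segment passes through $p=1$, but its space $T_\theta=\operatorname{span}\{1,h_2\}$ omits $u=h_1/4$.

**2.3 Mixture Models.** Let $\phi_z$ be analytic densities indexed by a box $B\subset\mathbb R^D$, with $\sup_z\|1/\phi_z\|_s<\infty$ for every $s$. Assume that each monomial $z^a$ has an unbiased estimator $H_a\in L^2(\lambda)$, that is, $\int H_a\phi_z\,d\lambda=z^a$. Unit gaussians with mean $z$ qualify, through the Hermite polynomials. So do products of Poisson distributions, with $B\subset(0,\infty)^D$. The model and the true distribution are

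$$q_\theta=\sum_{j=1}^k\pi_j\phi_{\mu_j},\qquad p(x,y)=\sum_{j=1}^k\pi_j^*\,\phi_{\mu_j^*}(x)\,\frac{1+y\sigma_j}2,\tag{2.4}$$

with centers in $B$ and $|\sigma_j|\le1$. Weights may vanish, and centers may coincide. Let $\mathcal P_{k,D}$ be the class of all these true distributions. Here $d+1=(D+1)k$, and $T_\theta$ is spanned by the functions $\phi_{\mu_j}$ and $\pi_j\partial_i\phi_{\mu_j}$.

**Theorem 2.** *The Fisher score of model 2.4 is*

1. *1-stable at each single member of $\mathcal P_{k,D}$;*
2. *1-stable on the whole class $\mathcal P_{k,1}$;*
3. *$\tfrac12$-stable on the whole class $\mathcal P_{k,D}$, for all $k$ and $D$.*

Like Wu and Yang (2020), we combine moment comparison with polynomial interpolation. We interpolate the component density itself.

**Proof.** Let $\nu$ and $\nu^*$ be the mixing distributions of $q_\theta$ and $p$. For any space $T$, and any polynomial $W$ of bounded degree with bounded coefficients,

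$$\operatorname{dist}(u,T)\le\int\operatorname{dist}(\phi_z,T)\,d\nu^*(z),\qquad\Big|\int W\,d(\nu-\nu^*)\Big|\le C\Delta.\tag{2.5}$$

The second bound follows by integrating $q_\theta-p$ against the $H_a$.

*Part 1.* Let $z_1,z_2,\dots$ be the distinct atoms of $\nu^*$, and let $W(z)=\prod_{i\ge2}|z-z_i|^2$. For small $\Delta$, equation 2.5 gives $\int W\,d\nu\ge c$ and $\int|z-z_1|^2W\,d\nu\le C\Delta$. So some center of positive weight satisfies $|\mu_j-z_1|^2\le C\Delta$, which is the estimate behind the rate of Chen (1995). Taylor's formula gives $\operatorname{dist}(\phi_{z_1},T_\theta)\le C\Delta$, and the same holds for the other atoms. When $\Delta$ is bounded below, the claim is trivial.

*Part 2.* Let $\omega$ be the monic polynomial whose roots are the distinct atoms of $\nu$. The Hermite interpolant of $z\mapsto\phi_z$ with a double node at each root takes values in $T_\theta$. Its error is at most $C\omega(z)^2$ in $L^2(\lambda)$. Since $\int\omega^2d\nu=0$, equation 2.5 gives the claim.

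*Part 3.* Put $\omega_i(z)=\prod_{j=1}^k(z_i-\mu_{ji})$ for $i=1,\dots,D$. Let $\mathcal A$ be the space of polynomials of degree less than $2k$ in each variable, with the monomials taken as an orthonormal basis. Let $\mathcal H_i$ denote Hermite interpolation in $z_i$ at the roots of $\omega_i^2$, counted with multiplicity, and write

$$\Phi(z)=\mathcal H_1\cdots\mathcal H_D\,\phi_z=\sum_a\psi_az^a .$$

By the Hermite-Genocchi formula, divided differences are integrals of derivatives over a simplex. Hence the coefficients $\psi_a$ are analytic families in $\theta$, even where nodes collide. The same formula and the identity $1-\mathcal H_1\cdots\mathcal H_D=\sum_i\mathcal H_1\cdots\mathcal H_{i-1}(1-\mathcal H_i)$ give

$$\|\phi_z-\Phi(z)\|_2\le C\sum_i\omega_i(z)^2\qquad(z\in B).\tag{2.6}$$

For $e=\sum_ae_az^a\in\mathcal A$, put $\psi_e=\sum_ae_a\psi_a$. Then, over any orthonormal basis of $\mathcal A$,

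$$\Phi(z)=\sum_e\psi_e\,e(z),\qquad\|\psi_e\|_2\le C.\tag{2.7}$$

Let $\mathcal I\subset\mathcal A$ consist of the polynomials that vanish at $\mu_1,\dots,\mu_k$, and let $\{h_b\}$ be an orthonormal basis of $\mathcal I$. The polynomial $\Gamma=\sum_i\omega_i^2+\sum_bh_b^2$ has bounded coefficients and vanishes at every $\mu_j$. Therefore

$$\int\Gamma\,d\nu^*\le C\Delta.\tag{2.8}$$

The complement $\mathcal I^\perp$ is spanned by the polynomials $e=\sum_a\mu_j^az^a$, for which $\psi_e=\Phi(\mu_j)=\phi_{\mu_j}\in T_\theta$. Using in equation 2.7 a basis that extends $\{h_b\}$, we obtain $\operatorname{dist}(\phi_z,T_\theta)\le C\Gamma(z)^{1/2}$. Equations 2.5 and 2.8 and Jensen's inequality finish the proof. ∎

**2.4 Completing the Fisher Score.** The square root in part 3 can be removed by adding features. Make $\mathcal A$ an algebra by multiplying modulo $\omega_1^2,\dots,\omega_D^2$. Let $S$ be the matrix whose columns are the products $h_bh_{b'}$ in this algebra. Let $\mathcal E$ be spanned by orthonormal eigenvectors of $SS^\top$ for its $2^Dk$ smallest eigenvalues, with ties broken measurably. The *completed Fisher score* is the feature system

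$$\bar T_\theta=\{\psi_e:e\in\mathcal E\}.$$

It depends on the fitted centers alone.

**Theorem 3.** *The space $\bar T_\theta$ contains $T_\theta$ and has dimension at most $2^Dk$. The completed Fisher score is 1-stable on the whole class $\mathcal P_{k,D}$.*

**Proof.** We first show that an ideal $\mathcal J\subset\mathbb R[z]$ of codimension at most $k$ satisfies

$$\operatorname{codim}\mathcal J^2\le2^Dk.\tag{2.9}$$

Fix a monomial order. The codimension of an ideal is the number of monomials that are not the leading monomial of any of its elements. If $z^{\lfloor a/2\rfloor}$ leads $h\in\mathcal J$, then $z^a$ leads $z^{a-2\lfloor a/2\rfloor}h^2\in\mathcal J^2$. The map $a\mapsto\lfloor a/2\rfloor$ is $2^D$-to-one, which proves inequality 2.9.

Next, the eigenvalues of $SS^\top$ on $\mathcal E^\perp$ are bounded away from zero, uniformly in $\theta$. Otherwise there is a sequence of parameters along which the $(2^Dk+1)$th smallest eigenvalue tends to zero. Pass to a subsequence along which $\dim\mathcal I$ is constant and both $\theta$ and the basis $\{h_b\}$ converge. Each $\mathcal I$ is an ideal of codimension at most $k$, and the multiplication is continuous in $\theta$. So the limiting basis spans an ideal of codimension at most $k$ in the limiting algebra. Its square is the range of the limit of $S$, and thus has codimension greater than $2^Dk$. Its preimage in $\mathbb R[z]$ then contradicts inequality 2.9.

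Consequently, each unit vector $e\in\mathcal E^\perp$ can be written in $\mathbb R[z]$ as

$$e=\sum_{b,b'}c_{bb'}h_bh_{b'}+\sum_iW_i\,\omega_i^2$$

with bounded $c_{bb'}$. The polynomials $W_i$ arise from division by the monic $\omega_i^2$, so they too have bounded degrees and coefficients. Thus $|e(z)|\le C\Gamma(z)$ on $B$, and equations 2.6 and 2.7 give

$$\operatorname{dist}(\phi_z,\bar T_\theta)\le C\,\Gamma(z).$$

Stability follows from equations 2.5 and 2.8. Since $\Gamma(z)=O(|z-\mu_j|^2)$, the same bound shows that $\bar T_\theta$ contains $\phi_{\mu_j}$ and its first derivatives. ∎

## 3 Consistency Results

Let $\hat\theta$ be any measurable maximizer of the likelihood of the $N=n+m$ inputs. For the second step, fix $0<\tau\le1/4$ and assume

- **(A3)** $|g^*|\le1-2\tau$ throughout $\mathcal P$.

From now on, $\mathcal P_{k,D}$ is accordingly restricted to $|\sigma_j|\le1-2\tau$, and constants may depend on $\tau$. Such a margin is implicit in equation 1.2, because otherwise the posterior model ceases to be a probability when $b$ is perturbed.

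Let $\ell(t)=-\log\{(1+t)/2\}$ for $|t|\le1-\tau$, and continue $\ell$ on each side by its second-order Taylor polynomial at the endpoint. Let $[t]$ denote $t$ clipped to $[-1+\tau,1-\tau]$. The two-step estimator is

$$\hat g\in\operatorname*{argmin}_{g\in V_{\hat\theta}}\sum_{i=1}^n\ell(y_ig(x_i)),\qquad\hat q(x,y)=q_{\hat\theta}(x)\,\frac{1+y[\hat g(x)]}2.\tag{3.1}$$

Clipping keeps the expected error finite. For a stable system, $\hat g$ also minimizes the unmodified log loss, except with a probability that decays faster than any power of $n$ (see appendix B).

We need a uniform law of large numbers that is insensitive to degenerate features. Write $P$ for the true expectation and $P_n$ for an empirical mean. Call a class of functions *tame* if it can be indexed by a bounded Euclidean set so that the indexing map is bounded and Lipschitz into every $L^s(P)$. Tameness is preserved by products, by Lipschitz transformations, and by multiplication with a fixed bounded function.

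**Lemma 2.** *The functions $F/(pq_\theta)$ of $L^2(P)$ norm at most one, with $F$ in a given linear family and $\theta\in\Theta$, form a tame class, uniformly over $\mathcal P$. For a tame class, every moment of $\sup_f\sqrt n\,|P_nf-Pf|$ is bounded in $n$.*

**Proof.** By the Cauchy-Schwarz inequality, the numerators satisfy $\|F\|_1\le\|pq_\theta^2\|_1^{1/2}\le C$. Take $\Lambda$ from lemma 1 for the differences of two numerators, and index the class by $(\Lambda F,\theta)$. The numerator is Lipschitz in $\Lambda F$, and $1/q_\theta$ is Lipschitz in $\theta$, in every $L^s(\lambda)$. Hölder's inequality gives tameness.

By the Marcinkiewicz-Zygmund inequality, the process $\sqrt n(P_n-P)f$ is bounded and Lipschitz in its index in $s$th mean, uniformly in $n$. The supremum of such a process is bounded in $s$th mean once $s$ exceeds the dimension of the index (van der Vaart & Wellner, 1996, theorem 2.2.4). All our classes are continuous in their original parameters, both pointwise and in mean, so the suprema may be taken over countable sets. ∎

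**Lemma 3.** *For every $s>0$, $\mathbb E[\Delta(\hat\theta)^s]\le C_sN^{-s/2}$.*

**Proof.** We use the likelihood ratio argument of Gassiat (2002). For $q_\theta\ne p$, write $q_\theta/p=1+\chi f$ with $\chi>0$ and $Pf^2=1$. Lemma 1 gives $\Delta\le C\|q_\theta-p\|_1\le C\chi$. The functions $f$ form a tame class by lemma 2. From $Pf=0$ and $Pf^4\le C$, the negative part satisfies $Pf_-^2\ge(P|f|/2)^2\ge2c$.

Since $\log(1+t)\le t-t_-^2/2$, the maximizer satisfies $\chi P_Nf_-^2\le2P_Nf$. Put

$$Z=\sqrt N\sup_f\{|P_Nf|+|(P_N-P)f_-^2|\}.$$

If $Z\le c\sqrt N$, then $\Delta(\hat\theta)\le CZ/\sqrt N$. Otherwise the same bound holds because $\Delta$ is bounded. Lemma 2 bounds the moments of $Z$. ∎

## 4 Generalization Errors

The generalization error is $R=P\log\{p(x,y)/\hat q(x,y)\}$. It is governed by the dimension of the feature space, the error of the marginal model, and the approximation error of the features:

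$$\rho(\theta)=\dim V_\theta,\qquad K(\theta)=P\log\frac p{q_\theta},\qquad A(\theta)=\min_{g\in V_\theta}P\,\frac{(g-g^*)^2}{1-g^{*2}} .$$

**4.1 Learning Curve of the Two-Step Estimator.** The following theorem places no condition on the ratio $m/n$.

**Theorem 4.** *Assume A1 to A3, and let the feature system be $\beta$-stable on $\mathcal P$. Then, uniformly over $\mathcal P$, $n\ge1$, and $m\ge0$,*

$$\mathbb E[R]=\frac{\mathbb E[\rho(\hat\theta)]}{2n}+\frac{\kappa_N}{2N^\beta}+O(n^{-3/2}+N^{-3\beta/2}),\tag{4.1}$$

*where $\kappa_N=N^\beta\,\mathbb E[2K(\hat\theta)+A(\hat\theta)]$ satisfies $0\le\kappa_N\le C$. In particular, equation 4.1 holds in the following cases.*

| Features | True distribution | Bound on $\rho$ | $\beta$ |
|---|---|---|---|
| Fisher score, any analytic model | fixed, outside finitely many class priors | $d+1$ | $1$ |
| Fisher score, model 2.4 | any fixed member of $\mathcal P_{k,D}$ | $(D+1)k$ | $1$ |
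| Fisher score, model 2.4 | uniformly over $\mathcal P_{k,1}$ | $2k$ | $1$ |
| Fisher score, model 2.4 | uniformly over $\mathcal P_{k,D}$ | $(D+1)k$ | $1/2$ |
| Completed Fisher score | uniformly over $\mathcal P_{k,D}$ | $2^Dk$ | $1$ |

The cases are theorems 1 to 3. Equation 4.1 is proved in appendix B.

**Remark.** To recover equation 1.2, suppose that the true parameter $\theta^*$ is unique and interior, $U$ is nonsingular, and $g^*=w^{*\top}f_{\theta^*}+b^*$. With $\delta=\theta-\theta^*$, we have $\operatorname{dist}(u,T_\theta)\le C|\delta|\le C'\Delta$. So $\beta=1$, and $\rho=d+1$ near $\theta^*$. The Schur complement $G^E-U$ is the Gram matrix of the derivatives $\partial_i(w^{*\top}f_\theta)$ at $\theta^*$ after $V_{\theta^*}$ is projected out, in the norm that defines $A$. Hence $2K+A=\delta^\top G^E\delta+O(|\delta|^3)$. The usual expansion of $\hat\theta$ then gives $\kappa_N=\operatorname{tr}(G^EU^{-1})+O(N^{-1/2})$.

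**Remark.** For the squared loss, A3 is unnecessary. Appendix B also shows that the least-squares fit, clipped to $[-1,1]$, has expected squared $L^2(P)$ distance from $g^*$ at most $\mathbb E[\rho(\hat\theta)]/n+O(N^{-\beta}+n^{-3/2})$.

**4.2 Minimax Lower Bound.** We now ask whether other features could do better in the last two rows of the table. A *two-step method with $\rho$ features* selects, from the $N$ inputs alone, any linear space $V$ of functions with $\dim V\le\rho$. It then selects $\hat g\in V$ in any way from all the data, and outputs the posterior $(1+y[\hat g])/2$ together with any marginal density.

**Theorem 5.** *Let the components be unit gaussians with means in $[-1,1]^D$. Let $M$ and $l$ be integers, put $L=2M-3D+1$, and suppose that*

$$1\le l\le L,\qquad k\ge\binom MD,\qquad\rho<\binom{l+D}D .$$

*Then, for all large $N$ and all $n\le N$, every two-step method with $\rho$ features satisfies*

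$$\sup_{\mathcal P_{k,D}}\mathbb E[R]\ge c\,N^{-l/(L+1)}.\tag{4.2}$$

The proof is given in appendix C. For example, take $D=2$, $M=10$, and $l=15$. With 45 components in the plane, the Fisher kernel has at most 135 features, so its worst-case error is at least $cN^{-15/16}$. The $1/n$ law of equation 1.2 therefore cannot hold uniformly.

**4.3 Effect of Unlabeled Data.** Theorems 4 and 5 together show how many unlabeled samples, or how many features, a uniform $1/n$ law requires.

**Corollary 1.** *For the gaussian mixtures of theorem 5, write $\bar R=\sup_{\mathcal P_{k,D}}\mathbb E[R]$ and let $n\to\infty$.*

1. *The Fisher kernel satisfies $\bar R\le(d+1+o(1))/(2n)$ if $m/n^2\to\infty$. For $D=1$, it suffices that $m/n\to\infty$.*
2. *Let $1\le\gamma<2(D+1)^{-1/D}$, and let $k$ be large enough. If $m=O(n^\gamma)$, every two-step method with $d+1$ features has $n\bar R\to\infty$.*
3. *The completed Fisher score satisfies $\bar R\le2^Dk/(2n)+C/N+Cn^{-3/2}$.*
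4. *Let $0<c_0<2^D$, and let $k$ be large enough. If $m=O(n)$, every two-step method with at most $c_0k$ features has $n\bar R\to\infty$.*

**Proof.** Parts 1 and 3 follow from theorem 4. For the others, take the largest $M$ with $\binom MD\le k$, and put $l=\lceil c_0^{1/D}(M+1)\rceil$. Then

$$\binom{l+D}D>\frac{l^D}{D!}\ge c_0\binom{M+1}D>c_0k .$$

As $k\to\infty$, the exponent $l/(L+1)$ tends to $c_0^{1/D}/2<1$. Theorem 5 gives part 4, and it gives part 2 with $c_0=D+1$. ∎

Since $(D+1)^{1/D}\to1$, the exponent 2 in part 1 and the exponent $1/2$ in theorem 4 are the best ones valid for all $k$ and $D$. Parts 3 and 4 show that, in every dimension, the number of features needed is $(2^D+o(1))k$ as $k\to\infty$.

## 5 Conclusion

We have extended the learning curve of the Fisher kernel to singular models. At a fixed distribution, singularities generically leave its form unchanged. Uniformly over mixtures they do change it, but the loss is limited to a square root in $N$, whatever the number of components. Completing the score removes this loss with an asymptotically minimal number of features.

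Several questions remain. Our constants come from compactness arguments and are not explicit, and we have not evaluated the limit of $\kappa_N$ at singular points. For fixed $k$ and $D\ge2$, the exact worst-case exponent of the ordinary Fisher score is also open. We have shown that it is at least $1/2$, and at most $(D+1)^{1/D}/2+o(1)$ as $k\to\infty$.

## Appendix A: Proof of Lemma 1

By homogeneity, we may restrict the coefficients to the unit ball and absorb them into $z$. It then suffices to treat one analytic family $F_z$. Fix $s\ge2$, its conjugate exponent $s'$, and a point $z_0$. For $h\in L^{s'}(\lambda)$, let $F^h$ be the germ at $z_0$ of $z\mapsto\int hF_z\,d\lambda$.

The ring of analytic germs is Noetherian and local, with maximal ideal $\mathfrak m$. So the ideal $\mathfrak a$ generated by the $F^h$ with bounded $h$ is generated by finitely many of them, $F^{h_1},\dots,F^{h_J}$. Let $\Lambda$ be integration against $h_1,\dots,h_J$.

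For each $j$, membership of $F^h$ in $\mathfrak a+\mathfrak m^j$ is a linear condition on finitely many Taylor coefficients. It is therefore a closed condition on $h\in L^{s'}$, and by density it holds for all $h$. Krull's intersection theorem gives $F^h\in\mathfrak a$. Thus

$$\Big|\int hF_z\,d\lambda\Big|\le C_h|\Lambda F_z|$$

on a neighborhood of $z_0$ that may depend on $h$.

Suppose that $z_i\to z_0$ and $\|F_{z_i}\|_s>i\,|\Lambda F_{z_i}|$. Then the sequence $iF_{z_i}/\|F_{z_i}\|_s$ is weakly bounded in $L^s$ but unbounded in norm, contrary to the uniform boundedness principle. Hence $\|F_z\|_s\le C|\Lambda F_z|$ near $z_0$.

Cover the index set by finitely many such neighborhoods, and concatenate the maps $\Lambda$. This proves the bound for each $s$ with a map depending on $s$, and hence $\|F_z\|_s\le C_s\|F_z\|_1\le C_s\|F_z\|_2$. The map constructed for $s=2$ therefore works for all $s$. ∎

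## Appendix B: Proof of Theorem 4

**Errors of the first step.** Let $t$ be the projection of $u$ onto $T_\theta$. We have

$$K(\theta)\le\int\frac{(q_\theta-p)^2}{q_\theta}\,d\lambda,\qquad g^*-\frac t{q_\theta}=\frac{(u-t)+g^*(q_\theta-p)}{q_\theta}.$$

Both $u-t$ and $q_\theta-p$ lie in linear families, so their $L^4$ norms are bounded by multiples of their $L^2$ norms. Hölder's inequality and stability give

$$K(\theta)\le C\Delta(\theta)^2,\qquad A(\theta)\le C\Delta(\theta)^{2\beta}.\tag{B.1}$$

Lemma 3 now shows that $\kappa_N\le C$. Below, $V$, $\rho$, $K$, and $A$ are evaluated at $\hat\theta$. The dimension $\rho$ is bounded, since the map $\Lambda$ of lemma 1 is injective on each $T_\theta$.

**Expansion of the loss.** Put $\varepsilon=y/(1+yg^*)$. Its modulus is bounded above and away from zero, and

$$\mathbb E[\varepsilon\mid x]=0,\qquad\mathbb E[\varepsilon^2\mid x]=1/(1-g^{*2}).$$

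Let $\langle f,h\rangle=P\varepsilon^2fh$, with norm $\|\cdot\|$. The function $\ell''$ is Lipschitz and lies between $1/4$ and $\tau^{-2}$. Therefore $\mathcal L(h)=\ell(y(g^*+h))-\ell(yg^*)$ satisfies, for all real $h$,

$$c\varepsilon^2h^2\le\mathcal L(h)+\varepsilon h\le C\varepsilon^2h^2,\qquad|\mathcal L'(h)+\varepsilon-\varepsilon^2h|\le Ch^2.\tag{B.2}$$

Let $\mathcal F$ consist of the functions $t/q_\theta+ag^*$ of norm at most one, where $\theta\in\Theta$, $a\in\mathbb R$, and $t$ lies in the linear family containing the feature system. They equal $(tp+auq_\theta)/(pq_\theta)$, so $\mathcal F$ is tame. By lemma 2, all moments of

$$Z=1+\sup_{f,h\in\mathcal F}\Big\{\sqrt n\,|P_n\varepsilon f|+\sqrt n\,|P_n\varepsilon^2fh-\langle f,h\rangle|+P_n|f|h^2\Big\}$$

are bounded. The supremum covers every $\theta$, so the dependence of $\hat\theta$ on the labeled inputs causes no difficulty.

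**The second step.** Put $\hat h=\hat g-g^*$, and write $\hat h=v+h_0$ with $v\in V$ and $h_0\perp V$. Then $g^*+h_0\in V$ and $\|h_0\|^2=A$. Define $\zeta\in V$ by $\langle\zeta,f\rangle=P_n\varepsilon f$ for all $f\in V$, so that $\|\zeta\|\le Z/\sqrt n$. Set $\eta=\sqrt A+n^{-1/2}$.

Suppose first that $Z\le\sqrt n/2$. Then $P_n\varepsilon^2h^2$ lies between $\|h\|^2/2$ and $3\|h\|^2/2$ on $V+\mathbb Rg^*$. From $P_n\mathcal L(\hat h)\le P_n\mathcal L(h_0)$ and equation B.2,

$$c\|\hat h\|^2\le Z(\|\hat h\|+\sqrt A)/\sqrt n+CA,$$

so $\|\hat h\|\le CZ\eta$. The minimizer satisfies $P_n\mathcal L'(\hat h)f=0$ for all $f\in V$. By equation B.2, this implies

$$\|v-\zeta\|\le Z\|\hat h\|/\sqrt n+CZ\|\hat h\|^2\le CZ^3\eta^2 .$$

Hence $\|\hat h\|^2=A+\|\zeta\|^2+O(Z^4\eta^3)$.

The Kullback-Leibler divergence between labels with means $g^*$ and $[g^*+h]$ is $h^2/\{2(1-g^{*2})\}+O(|h|^3)$. For $|h|\le\tau$ this is Taylor's formula, and for $|h|>\tau$ both terms are $O(|h|^3)$. Tameness gives $P|\hat h|^3\le C\|\hat h\|^3$. We conclude that

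$$R=K+\tfrac12A+\tfrac12\|\zeta\|^2+O(Z^4\eta^3).\tag{B.3}$$

If $Z>\sqrt n/2$, then $Z^4\eta^3\ge Z^2/(4n)\ge1/16$. Since $R-K$ and $A$ are bounded and $\|\zeta\|^2\le Z^2/n$, equation B.3 holds in this case too.

**Taking expectations.** Choose an orthonormal basis $e_1,\dots,e_\rho$ of $V$ as a function of the inputs. Then $\|\zeta\|^2=\sum_j(P_n\varepsilon e_j)^2$. Given all inputs, the $\varepsilon_i$ are independent with mean zero, so

$$\mathbb E\|\zeta\|^2=\frac1n\,\mathbb E\sum_{j\le\rho}P_n\varepsilon^2e_j^2=\frac{\mathbb E[\rho]}n+O(n^{-3/2}).$$

By the Cauchy-Schwarz inequality, equation B.1, and lemma 3, $\mathbb E[Z^4\eta^3]=O(n^{-3/2}+N^{-3\beta/2})$. This proves equation 4.1. ∎

**The unmodified log loss.** On the event $Z\le\sqrt n/2$, for an even integer $s>4/\beta$,

$$\max_i|\hat h(x_i)|\le CZ\eta\,\big(n\sup_{f\in\mathcal F}P_nf^s\big)^{1/s}.$$

The right side is $O(n^{-\beta/4})$ in every mean. So it is less than $\tau$, except with a probability that decays faster than any power of $n$. In that case $\hat g$ is a local minimizer of the unmodified convex criterion, and hence a global one.

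**The squared loss.** Take $\varepsilon=y-g^*$ and $\mathcal L(h)=-\varepsilon h+h^2/2$. Replace the weight $\varepsilon^2$ by one in the inner product, in $A$, in $Z$, and in equation B.2. The argument is then unchanged up to the formula for $\|\hat h\|^2$. Clipping to $[-1,1]$ can only reduce the error and keeps it bounded. Since $\mathbb E[\varepsilon^2\mid x]\le1$, we obtain $\mathbb E\|\zeta\|^2\le\mathbb E[\rho]/n+O(n^{-3/2})$, which gives the bound in section 4.1.

## Appendix C: Proof of Theorem 5

We need many mixing distributions with few atoms and many common moments. We obtain them by applying the cubature construction of Berens, Schmid, and Xu (1995) to a family of quadrature rules with movable nodes.

**Lemma 4.** *There are distributions $\nu_0,\dots,\nu_\rho$ on $\mathbb R^D$, each with $\binom MD$ atoms, whose moments agree up to degree $L$. Moreover, $\nu_j$ has an atom $z_j$ such that the vectors $(z_j^a)_{|a|\le l}$, $j=0,\dots,\rho$, are linearly independent.*

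**Proof.** Start from a distribution $\pi$ with positive weights on $M$ distinct real nodes $t_1,\dots,t_M$. Regard its moments of orders $0,\dots,2M-D-1$ as functions of the weights and of $t_{D+1},\dots,t_M$. The Jacobian is nonsingular, because a nonzero polynomial of degree less than $2M-D$ cannot vanish at all $M$ nodes and doubly at $M-D$ of them. By the implicit function theorem, $(t_1,\dots,t_D)$ can be moved over an open set while these moments stay fixed and the weights stay positive.

For each such $\pi$, draw $(s_1,\dots,s_D)$ with probability proportional to

$$\prod_{i<j}(s_i-s_j)^2\prod_i\pi\{s_i\}.$$

Let $\nu$ be the distribution of the vector of their $D$ elementary symmetric polynomials. It has $\binom MD$ atoms. A polynomial of degree at most $L$ in this vector, multiplied by $\prod_{i<j}(s_i-s_j)^2$, has degree at most $L+2D-2=2M-D-1$ in each $s_i$. So the normalizing constant and the moments of $\nu$ up to degree $L$ do not depend on $\pi$.

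The elementary symmetric polynomials are local coordinates at points with distinct entries. Hence the atom that comes from $(t_1,\dots,t_D)$ sweeps out an open set. No nonzero polynomial vanishes on this set, so it contains $\binom{l+D}D\ge\rho+1$ points with independent monomial vectors. ∎

Put $\epsilon=N^{-1/(2L+2)}$ and $w_j=\nu_j\{z_j\}$, and define

$$p_j=\int\phi_{\epsilon z}\,d\nu_j(z),\qquad u_j=\tfrac12w_j\phi_{\epsilon z_j},\qquad g_j=u_j/p_j .$$

For large $N$, these define members of $\mathcal P_{k,D}$, with $|g_j|\le1/2$. Taylor expansion in $\epsilon$ and lemma 4 give

$$\|p_j-p_0\|_s\le C_s\epsilon^{L+1}.\tag{C.1}$$

For a unit vector $(c_0,\dots,c_\rho)$, let $F=\sum_jc_ju_j$. Then $\int H_aF\,d\lambda=\frac12\epsilon^{|a|}\sum_jc_jw_jz_j^a$. The independence in lemma 4, followed by lemma 1, gives

$$c\,\epsilon^l\le\|F\|_2\le C\|F\|_1.\tag{C.2}$$

Let $\delta=c'\epsilon^l$, with $c'$ a small constant. Say that a space $V$ *fits* $j$ if some $f\in V$ has $\int|[f]-g_j|\,p_j\,d\lambda<\delta$. We claim that, for large $N$, no space of dimension at most $\rho$ fits every $j$.

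Suppose that one does, with functions $f_0,\dots,f_\rho$. Choose a unit vector with $\sum_jc_jf_j=0$, and form $F$ as above. Wherever $f_j$ is clipped, $|[f_j]-g_j|\ge1/4$, so this happens with $p_j$-probability at most $4\delta$. Since $\|1/p_j\|_1\le C$, the Cauchy-Schwarz inequality shows that the set $\Omega$ where some $f_j$ is clipped has $\lambda(\Omega)\le C\delta^{1/2}$. Outside $\Omega$, we have $F=\sum_jc_j(u_j-p_0[f_j])$. Equations C.1 and C.2 therefore give

$$\|F\|_1\le C(\delta+\epsilon^{L+1})+\lambda(\Omega)^{1/2}\|F\|_2\le C(\delta+\epsilon^{L+1})+C\delta^{1/4}\|F\|_1 .$$

Since $l\le L$, this contradicts equation C.2 for small $c'$ and large $N$. The claim follows.

Let $E_j$ be the event that the selected space does not fit $j$. It depends on the inputs alone. Write $\mathbb P_j$ for their distribution under $p_j$. By the claim, $\mathbb P_0(E_j)\ge1/(\rho+1)$ for some $j$. The Cauchy-Schwarz inequality and equation C.1 give

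$$\mathbb P_0(E_j)^2\le\mathbb P_j(E_j)\Big(1+\int\frac{(p_0-p_j)^2}{p_j}\,d\lambda\Big)^N\le\mathbb P_j(E_j)\,(1+C/N)^N .$$

Hence $\mathbb P_j(E_j)\ge c$. On $E_j$, Pinsker's and Jensen's inequalities give $R\ge\delta^2/2$ under the $j$th distribution, whatever $\hat g\in V$ is chosen. Thus $\mathbb E[R]\ge c\,\epsilon^{2l}=cN^{-l/(L+1)}$. ∎
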